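\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal C}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ao}{a_{\rm osc}}
\newcommand{\ab}{a_{\rm bu}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf The Keller--Segel Limit of Strongly Driven Integrate\&Fire\\ Neuron Models: blow-up time and phase diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

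\begin{abstract}
We study the Nonlinear Noisy Leaky Integrate and Fire (NNLIF) equation, with constant noise, no delay and normalized connectivity $0<b<1$, as the external input tends to infinity. In a frame rotating with the neurons, the density converges to a solution of the parabolic-elliptic Keller--Segel equation on the circle, with sensitivity $b/(1-b)$, as long as this solution stays below $1/b$. The blow-up time of the network lies asymptotically between the first times at which the Keller--Segel density reaches and exceeds $1/b$. Two explicit noise levels then separate three regimes. A small one-bump perturbation of the uniform state relaxes to the steady state above the first level, converges to a periodic solution between the two, and blows up below the second. In the last regime blow-up occurs for an open dense set of initial data, although there is exactly one steady state. These conclusions hold for all inputs larger than a threshold which depends on the parameters and on the datum.
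\end{abstract}

\noindent{\bf AMS Class. No}: 35K60, 35B25, 35B44, 35Q92, 92B20

\section{Introduction}

A large network of identical noisy integrate and fire neurons is commonly described by the probability density $p(v,t)$ of the membrane potential. A neuron fires when its potential reaches the threshold $V_F$. It is then reset to $V_R<V_F$, and the other neurons receive a small kick. In the form analysed by C\'aceres, Carrillo and Perthame \cite{CCP}, following \cite{BH}, and with a constant diffusion coefficient $a>0$, the model reads
\begin{equation}\label{original}
\p_tp+\p_v[(-v+bN)p]-a\p_v^2p=N\delta(v-V_R),\qquad p(V_F,t)=0,\qquad N=-a\p_vp(V_F,t),
\end{equation}
for $v\le V_F$. Here $N(t)$ is the firing rate and $b$ is the connectivity.

The external input is hidden in \eqref{original}, because it has been absorbed in a translation of the voltage. To display it, put $L=V_F-V_R$ and replace $v,b,a$ by $(v-V_R)/L$, $b/L$, $a/L^2$. With $I=-(V_F+V_R)/2L$, we obtain on $v\le1$
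\begin{equation}\label{nnlif}
\begin{gathered}
\p_tp+\p_v(hp)-a\p_v^2p=N\delta(v),\qquad h=I+bN(t)+\tfrac12-v,\\
p(1,t)=0,\qquad N(t)=-a\p_vp(1,t),\qquad p(v,0)=p^0(v).
\end{gathered}
\end{equation}
The strongly driven network corresponds to $I\to\infty$, with $a$ and $b$ fixed.

For every $b>0$, data concentrated near the threshold blow up \cite{CCP}. Classical solutions exist as long as $N$ is bounded \cite{CGGS}, and weakly connected networks are treated in \cite{CPSS,DIRT}; see \cite{CR} for a survey. When $b\ge1$ and $I\ge\frac12$ no solution is global \cite{RS}. The recent work \cite{RFI} proves convergence to the steady state for all $b<0$. It also does so for $0<b<1$, provided that $I\le\frac12-b$ and $b\int_v^1p^0\le1-v$ on $(0,1)$. This leaves the range $0<b<1$ with a strong input. For $0<b<1$, linear stability criteria and simulations led \cite{CCR} to expect that solutions either converge to the steady state or blow up, and according to \cite{PRS} periodic solutions have been observed only with a delay.

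In \cite{CCP}, the proof of blow-up is compared with the moment argument for the Keller--Segel model of chemotaxis. We ask whether the two equations themselves are related. The answer is that, for $0<b<1$, the limit of \eqref{nnlif} as $I\to\infty$ is
\begin{equation}\label{ks}
\p_t\rho+\p_z(\rho u)=a\p_z^2\rho,\qquad \p_zu=\chi(1-\rho),\qquad\int_\T u\,dz=0,\qquad \chi=\frac b{1-b},
\end{equation}
on the circle $\T=\R/\Z$. This is the attractive Keller--Segel system in the form of J\"ager and Luckhaus \cite{JL}.

The mechanism is the following. Modulo $1$, the reset is invisible. If we also subtract the drive common to all neurons, then the neurons move slowly on $\T$ and the threshold sweeps quickly around them. It moves faster where they are crowded, since their spikes add to the drive, and the time it spends at $y$ is proportional to $1-b\rho(y)$. The leak is a sawtooth velocity field attached to the threshold. Its time average is the Keller--Segel drift.

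The closest precedent for this reduction is due to Kuramoto \cite{K}, who averaged, formally and for weak coupling, a population of noisy pulse-coupled oscillators and studied the onset of collective oscillations. See \cite{AV} for linear stability in related networks. Here the coupling is not weak, which is why blow-up survives in the limit. Without noise, the relation between the firing rate and $\rho/(1-b\rho)$, and the synchronizing effect of the leak, are known from \cite{MS,CDRZ}. Counting spikes in order to undo the reset is a device of \cite{DIRT}.

Section \ref{sec:limit} proves the convergence to \eqref{ks} while $b\rho<1$. It also locates the blow-up time, asymptotically, between the first times at which $\rho$ reaches and exceeds $1/b$. Section \ref{sec:steady} describes the steady states of \eqref{ks} and the basin of the stable ones. Section \ref{sec:phase} returns to \eqref{nnlif} for a large fixed $I$ and all times. Two explicit levels $\ab<\ao$ appear. Among the data whose Keller--Segel evolution stays below a level less than $1/b$, all relax to the steady state if $a>\ao$, and generic ones converge to one periodic solution if $\ab<a<\ao$. If $a<\ab$, generic data blow up. In each case, how large $I$ must be depends on $a$, $b$ and the datum.

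\section{Keller--Segel limit and blow-up time}\label{sec:limit}

From now on $a>0$ and $0<b<1$ are fixed and $I$ is large. Densities are extended by zero for $v>1$. We write $\|\cdot\|$ for the uniform norm, and $C$ for constants independent of $I$.

\begin{definition}
A probability density $p^0\in C^1((-\infty,1])$ is admissible if $p^0(1)=0$ and $p^0+|\p_vp^0|\le Ke^v$ for some $K$. Its periodization is the Lipschitz density $\rho^0(z)=\sum_{k\in\Z}p^0(z+k)$ on $\T$.
\end{definition}

By \cite{CGGS}, see also \cite[Theorem 1.8]{CR}, an admissible datum gives a unique maximal classical solution of \eqref{nnlif}, on an interval $[0,T_I^*)$. The functions $p$ and $N$ are continuous, nonnegative and bounded on compact time intervals, and $p$ has mass one and is $C^{2,1}$ for $t>0$, $v\ne0$. If $T_I^*<\infty$, then $N$ is unbounded; this is what we call blow-up.

Let $\sigma$ be the $1$-periodic function equal to $z-\frac12$ on $(0,1]$. In \eqref{ks} we have $u=\chi\,\sigma*\rho$, so $|u|\le\chi/2$. By standard parabolic theory, a Lipschitz probability density thus gives a unique bounded solution of \eqref{ks}. It is global, has a bounded gradient, and depends continuously on the datum in the uniform norm. For $t\ge1$, the function $1/\rho$ and all derivatives of $\rho$ are bounded independently of the datum.

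\begin{theorem}[Keller--Segel limit]\label{th:limit}
Let $p^0$ be admissible, let $(p_I,N_I)$ solve \eqref{nnlif}, and set
$$c_I(t)=It+b\int_0^tN_I\,ds,\qquad\rho_I(z,t)=\sum_{k\in\Z}p_I(z+c_I(t)+k,t).$$
Let $\rho$ solve \eqref{ks} with datum $\rho^0$, and define, with $\inf\emptyset=\infty$,
$$T_-=\inf\{t:\ b\|\rho(t)\|\ge1\},\qquad T_+=\inf\{t:\ b\|\rho(t)\|>1\}.$$
Then
\begin{equation}\label{butime}
T_-\le\liminf_{I\to\infty}T_I^*\le\limsup_{I\to\infty}T_I^*\le T_+ .
\end{equation}
Moreover $\rho_I\to\rho$ uniformly on $\T\times[0,T]$ for every $T<T_-$ and, locally uniformly in $t\in(0,T_-)$,
$$\big\|p_I(\cdot,t)-{\bf 1}_{[0,1]}\,\rho(\cdot-c_I(t),t)\big\|_{L^1}\to0,\qquad \frac{N_I(t)}I-\frac{\rho}{1-b\rho}\big(-c_I(t),t\big)\to0 .$$
\end{theorem}

In particular, the blow-up time converges when the maximum of $\rho$ crosses $1/b$ at its first contact.

\subsection{A priori estimates}

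Let $(p,N)$ solve \eqref{nnlif}. Let $\Lambda$ be a primitive of $N$, vanishing at $t=0$ unless otherwise stated, and put $c=It+b\Lambda$. The function $H(v,t)=\int_{-\infty}^vp$ satisfies, on the whole line,
\begin{equation}\label{eqH}
\p_tH+h\p_vH-a\p_v^2H=N{\bf 1}_{(0,1)}(v).
\end{equation}
With $v_k=z+c(t)+k$, we define
$$F(z,t)=\Lambda(t)+\sum_{k\in\Z}\big[{\bf 1}_{k\ge1}-H(v_k,t)\big],\qquad j(z,t)=\sum_{k\in\Z}(v_k-\tfrac12)\,p(v_k,t).$$
In this subsection and the next, $-\p_zF=\sum_kp(v_k,t)$ is denoted by $\rho$. Note that $F(z+1,t)=F(z,t)-1$. Exactly one $v_k$ lies in $(0,1]$, so the firing rate cancels when we sum \eqref{eqH}:
\begin{equation}\label{eqF}
\p_tF=a\p_z^2F-j,\qquad\p_t\rho=a\p_z^2\rho+\p_zj .
\end{equation}
Let $m(t)=\sum_{k\le0}H(k,t)$, which measures the mass below the reset. The definitions give $\|j-\sigma(\cdot+c)\rho\|_{L^1(\T)}=m$, as well as
\begin{equation}\label{clock}
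\Lambda=F(-c,t)+m,\qquad\text{that is,}\qquad It=c-bF(-c,t)-bm .
\end{equation}

We say that a solution on a time interval with left end $t_0\ge-\infty$ is \emph{controlled} with constant $B$ if
\begin{gather}
p(v,t)\le B\big(e^{Iv/2a}+e^{v-I(t-t_0)/2}\big)\quad\text{for }v\le0,\qquad\rho\le B,\label{tail}\\
|\rho(z,t)-\rho(z',t')|+|F(z,t)-F(z,t')|\le B\big(|z-z'|^{1/2}+|t-t'|^{1/4}\big)\quad\text{for }|t-t'|\le1.\label{holder}
\end{gather}
In that case $j$ is bounded and $m\le C(I^{-1}+e^{-I(t-t_0)/2})$. Translating time or changing the primitive $\Lambda$ only rotates $F$ and adds a constant to it, so these operations preserve the bounds.

\begin{lemma}[A priori estimates]\label{lm:apriori}
For $I\ge2a+2$, the solution issued from an admissible datum is controlled on $[0,T_I^*)$, with a constant depending only on $a$ and $K$.
\end{lemma}

\begin{proof}
Fix $T<T_I^*$ and let $A$ be the supremum of $p$ for $t\le T$. On $v<0$ we have $h\ge I$, so $e^{Iv/2a}$ and $e^{v-It/2}$ are supersolutions of $\p_tq+\p_v(hq)-a\p_v^2q=0$. The maximum principle gives $p\le Ae^{Iv/2a}+Ke^{v-It/2}$ there. Hence $|j|\le C(A+K)$.

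The heat kernel $G_t$ on $\T$ satisfies $\|G_t\|+\|\p_zG_t\|_{L^1}\le Ct^{-1/2}$ for $t\le1$. Duhamel's formula for \eqref{eqF}, started at time $\max(t-\tau,0)$ with $\tau\le1$, yields
$$A\le\sup_{t\le T}\|\rho(t)\|\le C(K+\tau^{-1/2})+C\tau^{1/2}(A+K).$$
A small $\tau$ bounds $A$, $\rho$ and $j$. Since $\rho^0$ is Lipschitz, the same formula gives \eqref{holder}.
\end{proof}

\subsection{Averaging}

The next lemma requires no bound on the firing rate. This is what will give the upper bound in \eqref{butime}.

\begin{lemma}\label{lm:average}
Let $I_n\to\infty$, and let $p_n$ be solutions controlled with the same constant on a compact interval $J\ni0$. Along a subsequence, $(F_n,\rho_n)$ converges uniformly to a limit $(F,\rho)$. The function $\rho$ solves \eqref{ks}, with $\p_tF=a\p_z^2F+\rho u$, and $b\rho\le1$. For every $\psi\in C(\T\times J)$,
\begin{equation}\label{equi}
\int_J\psi(-c_n(t),t)\,dt\to\int_J\int_\T\psi(y,t)\,\omega(y,t)\,dy\,dt,\qquad\omega=\frac{1-b\rho}{1-b}.
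\end{equation}
\end{lemma}

\begin{proof}
Since $F_n(0,0)=-m_n(0)$ is bounded, compactness follows from \eqref{holder}. We work on a compact part of the interior of $J$, where $m_n\to0$ uniformly. For $k\in\Z$ and $0\le y\le1$, let $t_k(y)$ be the time at which $c_n=k+y$. As $c_n'\ge I_n$, the cycle $[t_k(0),t_k(1)]$ lasts at most $1/I_n$. Therefore \eqref{clock} and \eqref{holder} give, uniformly in $k$ and $y$,
$$I_n\big(t_k(y)-t_k(0)\big)=\int_0^y\big[1-b\rho(-y',t_k(0))\big]\,dy'+o(1).$$
The left side increases with $y$, so $b\rho\le1$. Taking $y=1$, we see that each cycle lasts $(1-b+o(1))/I_n$. The time average of $\psi(-c_n(t),t)$ over a cycle is thus $\int_\T\psi\omega(y,t_k(0))\,dy+o(1)$, and summing over the cycles proves \eqref{equi}.

For a smooth $\varphi$, apply \eqref{equi} to the continuous function $\psi(y,t)=\int_\T\sigma(z-y)\rho(z,t)\varphi(z,t)\,dz$. It follows that $j_n\to\rho\,(\sigma*\omega)$ in distributions. Since $\sigma$ has zero mean, $\sigma*\omega=-\chi\,\sigma*\rho=-u$. We pass to the limit in \eqref{eqF}.
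\end{proof}

\begin{lemma}[Firing rate]\label{lm:rate}
{\rm(i)} Let $p^0$ be admissible and $0<\kappa<1$. For $I$ large, depending only on $a,b,K,\kappa$, the bound $b\rho\le1-\kappa$ on an interval $[0,T]\subset[0,T_I^*)$ implies $N\le2(I+1)/(b\kappa)$ on $[0,T]$.

{\rm(ii)} In Lemma \ref{lm:average}, assume also that $N_n\le CI_n$ and $b\rho<1$. Then $N_n(t)/I_n-\frac{\rho}{1-b\rho}(-c_n(t),t)\to0$, locally uniformly in the interior of $J$.
\end{lemma}

\begin{proof}
(i) Let $N_*=\max_{[0,T]}N$ and $a\lambda=I+bN_*+1$. Consider
$$\bar p(v)=\frac{1-\kappa/2}b\,\big(1-e^{-\lambda(1-v)}\big)\qquad\text{on }\ 1-\lambda^{-1}\log(2/\kappa)\le v\le1 .$$
For $I$ large we have $a\lambda-h\ge1$ and $\lambda\kappa/2\ge1$ on this interval, so $\bar p$ is a supersolution. At the left end, $b\bar p=(1-\kappa/2)^2\ge b\rho\ge bp$. By concavity, $\bar p\ge eK(1-v)\ge p^0$ for $I$ large. Hence $p\le\bar p$. Comparing slopes at $v=1$ gives $bN_*\le(1-\kappa/2)(I+bN_*+1)$, which is the claim.

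(ii) Let $t_n$ tend to an interior time, and extract so that $\rho(-c_n(t_n),t_n)\to\varrho$. Put
$$q_n(x,s)=p_n(1-x/I_n,\,t_n+s/I_n^2),\qquad\eta_n(s)=N_n(t_n+s/I_n^2)/I_n=a\p_xq_n(0,s).$$
These functions solve parabolic equations with bounded coefficients. By the $W^{2,1}_r$ estimates up to the boundary \cite{LSU}, a subsequence converges locally uniformly to a bounded solution of
$$\p_sq=a\p_x^2q+(1+b\eta(s))\p_xq,\qquad q(0,s)=0,\qquad\eta=a\p_xq(0,\cdot)\ge0,$$
for $x>0$, $s\in\R$. From \eqref{tail} and \eqref{holder} we get $|q-\varrho|\le Ce^{-x/2a}$.

Let $\eta_+=\sup\eta$ and $\eta_-=\inf\eta$. The functions $q_\pm=\varrho(1-e^{-(1+b\eta_\pm)x/a})$ are a supersolution and a subsolution, and $e^{-x/2a-s/4a}$ is a supersolution. Comparison from a time $s_0$ gives $q-q_+\le Ce^{-x/2a-(s-s_0)/4a}$, and the same bound for $q_--q$. Letting $s_0\to-\infty$, we find $q_-\le q\le q_+$. The slopes at $x=0$ give $\varrho(1+b\eta_-)\le\eta\le\varrho(1+b\eta_+)$. Thus $\eta_+\le\varrho/(1-b\varrho)\le\eta_-$, and $\eta_n(0)\to\varrho/(1-b\varrho)$.
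\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Suppose that $T_I^*>T>T_+$ along a sequence. By Lemmas \ref{lm:apriori} and \ref{lm:average} and uniqueness for \eqref{ks}, $b\rho\le1$ on $[0,T]$. This contradicts the definition of $T_+$.

Now let $T<T_-$, and choose $\kappa$ with $b\rho\le1-2\kappa$ on $[0,T]$. Let $s_I$ be the supremum of the times $s<\min(T,T_I^*)$ such that $b\rho_I\le1-\kappa$ on $[0,s]$. By Lemma \ref{lm:rate}(i), $s_I<T_I^*$. If $s_I<T$ along a sequence, then $b\|\rho_I(s_I)\|=1-\kappa$, and we may assume $s_I\to s$. Lemma \ref{lm:average} on each $[0,s']$ with $s'<s$, together with \eqref{holder}, gives $b\|\rho(s)\|=1-\kappa$, which is absurd. So $T_I^*>T$ and $N_I\le CI$ on $[0,T]$ for $I$ large. The three convergences follow from Lemma \ref{lm:average}, \eqref{tail} and Lemma \ref{lm:rate}(ii).
\end{proof}

\section{Steady states of the limit equation}\label{sec:steady}

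\subsection{Generalities}

Equation \eqref{ks} dissipates a free energy:
$$\FF(\rho)=a\int_\T\rho\log\rho-\frac1{2\chi}\int_\T u^2,\qquad\frac{d\FF}{dt}=-\int_\T\rho\,(a\p_z\log\rho-u)^2 .$$
Hence the limit points of a solution as $t\to+\infty$, or as $t\to-\infty$ if it is defined there, are steady states, and these satisfy $a\rho'=u\rho$. In the variable $x=z\sqrt{\chi/a}$, this condition is equivalent to
\begin{equation}\label{toda}
\phi''+e^\phi-1=0,\qquad\phi=\log\rho .
\end{equation}
The solution of \eqref{toda} with $\max e^\phi=M>1$ is periodic. Its period equals the integral of $e^\phi$ over a period, namely
$$\Pi(M)=\sqrt2\int_{M'}^M\frac{ds}{\sqrt{M-s-\log(M/s)}},$$
where $M'<1$ is the other zero of the radicand. We have $\Pi(1^+)=2\pi$ and $\Pi(M)\ge\sqrt{8(M-1)}$. The two noise levels of this paper are
\begin{equation}\label{levels}
\ao=\frac{b}{4\pi^2(1-b)},\qquad\ab=\frac{b}{(1-b)\,\Pi(1/b)^2}.
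\end{equation}
Writing $\bar f=\int_\T f$, the second variation of $\FF$ at $\rho$ in the direction $-f'$ is
$$Q_\rho(f)=a\int_\T\frac{f'^2}\rho-\chi\int_\T(f-\bar f)^2 .$$

\begin{theorem}\label{th:steady}
\begin{itemize}
\item[i)] $\Pi$ is strictly increasing, so that $\ab<\ao$. The steady states of \eqref{ks} form the set $\CC_0=\{1\}$ and, for each $k\ge1$ with $k^2a<\ao$, the set $\CC_k$ of translates of one profile with minimal period $1/k$. The maximum $M_*$ of the elements of $\CC_1$ is given by $\Pi(M_*)=\sqrt{\chi/a}$. Thus $bM_*<1$ if $a>\ab$, and $bM_*>1$ if $a<\ab$.
\item[ii)] Put $\CC=\CC_0$ if $a>\ao$ and $\CC=\CC_1$ if $a<\ao$. Then $\CC$ is the set of minimizers of $\FF$. For $\rho\in\CC$, the form $Q_\rho$ is nonnegative and vanishes only on the span of $1$ and $\rho$.
\item[iii)] Let $\BB$ be the set of Lipschitz densities $\rho^0$ whose solution approaches $\CC$ as $t\to\infty$. If $a>\ao$, it contains all of them. If $a<\ao$, it is open in the uniform norm, and it contains all but finitely many of the densities on any line $\rho^0+s\sin2\pi z$. It also contains every $\rho^0$ such that $\rho^0-1$ changes sign exactly twice.
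\item[iv)] If $a>\ao$, then $\sup_{z,t}\rho\to1$ as $\|\rho^0-1\|\to0$. If $a<\ao$, then $\rho\le M_*$ whenever $\|\rho^0-1\|$ is small enough.
\end{itemize}
\end{theorem}

Part i) is classical in substance, see \cite{Sc,Ch}. We include a proof because it comes together with ii).

\subsection{Proof of Theorem \ref{th:steady}}

We use the Sturm oscillation theorems \cite[Chapter 8]{CL}. In particular, for a periodic problem the eigenvalues are ordered as $\mu_0<\mu_1\le\mu_2<\mu_3\le\dots$, and the eigenfunctions of $\mu_{2k-1}$ and $\mu_{2k}$ have exactly $2k$ zeros, all simple. We also use the Sturm property of a nonzero solution of a linear parabolic equation on $\T$ \cite{An}. Its numbers of sign changes and of zeros do not increase in time, and the latter drops strictly whenever there is a multiple zero.

\medskip\noindent{\bf Proof of i) and ii).}
Let $\rho$ be a nonconstant steady state of minimal period $1$, with its maximum at $0$. It is even and decreases on $(0,\frac12)$. The operator $Sf=-a(f'/\rho)'$ satisfies $S1=0$ and $S(\rho-1)=\chi(\rho-1)$. Since $\rho-1$ has one zero in $(0,\frac12)$, the first two eigenvalues of $S$ on even functions are $0$ and $\chi$.

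For odd functions, consider $q=-u\rho^{1/3}$, which is positive on $(0,\frac12)$ and vanishes at both ends. From $a\rho'=u\rho$ and $u'=\chi(1-\rho)$ we compute
$$\frac{q'}\rho=-\rho^{-2/3}\Big[\chi(1-\rho)+\frac{u^2}{3a}\Big],\qquad Sq=\chi q+\frac{2u^2}{9a\rho}\,q .$$
Testing against the first Dirichlet eigenfunction on $(0,\frac12)$ shows that all odd eigenvalues exceed $\chi$. This proves the assertion on $Q_\rho$ for such a steady state. For $\rho=1$ and $a>\ao$, it is Wirtinger's inequality.

Suppose that $\Pi'(M)=0$, and take $\sqrt{\chi/a}=\Pi(M)$. Then $\psi=\p_M\phi$ is an even, nonconstant, $1$-periodic solution of $a\psi''+\chi\rho\psi=0$ in the variable $z$. So $\psi'$ is odd and $S\psi'=\chi\psi'$, which we have excluded. Hence $\Pi$ increases from $2\pi$ to $\infty$, and i) follows.

Let $a<\ao$. At $\rho=1$ we have $Q_\rho(\cos2\pi z)<0$. At $\rho\in\CC_k$ with $k\ge2$, the eigenfunction $\rho-1$ of $S$ has at least four zeros. Thus $S$ has an eigenvalue in $(0,\chi)$, and $Q_\rho$ again takes negative values. None of these states is a local minimizer. Since $\FF$ decreases along every solution towards one of finitely many steady levels, $\CC$ is exactly the set of minimizers.

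\medskip\noindent{\bf Proof of iii).}
The limit set of a solution is connected, so it lies in a single $\CC_k$. This settles the case $a>\ao$. Let $a<\ao$. A datum belongs to $\BB$ if and only if its free energy eventually falls below all the steady levels other than the lowest one. So $\BB$ is open.

The velocity $u$ solves the Burgers--Sivashinsky equation (see \cite{Go})
$$\p_tu+u\p_zu=a\p_z^2u+\chi u .$$
The difference $w=u^1-u^2$ of two solutions therefore has zero mean and satisfies
\begin{equation}\label{diff}
\p_tw=a\p_z^2w-\p_z(\tilde uw)+\chi w,\qquad\tilde u=\tfrac12(u^1+u^2).
\end{equation}
We claim that \emph{if $w(\cdot,0)$ has exactly two sign changes, then the two solutions cannot both approach the same $\CC_k$ with $k\ne1$}.

Write $\hat w=\int_\T e^{2\pi iz}w\,dz$. A function $w$ with zero mean and two sign changes, at $\alpha$ and $\alpha'$, satisfies
\begin{equation}\label{cheb}
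\Big|\int_\T w\varphi\Big|\le C\|\varphi\|_{W^{2,\infty}}|\hat w| .
\end{equation}
To see this, introduce the trigonometric polynomials of degree one
$$P_0=\sin\pi(z-\alpha)\sin\pi(z-\alpha'),\qquad P_1=\varphi(\alpha)+[\varphi(\alpha')-\varphi(\alpha)]\frac{\sin\pi(z-\alpha)\cos\pi(z-\alpha')}{\sin\pi(\alpha'-\alpha)}.$$
The coefficients of $P_1$ are bounded by $C\|\varphi\|_{W^{1,\infty}}$. Since $\varphi-P_1$ vanishes at $\alpha$ and $\alpha'$, we have $|\varphi-P_1|\le C\|\varphi\|_{W^{2,\infty}}|P_0|$. As $wP_0$ has constant sign, \eqref{cheb} follows.

By the Sturm property, $w$ has at most two sign changes at all times. Then \eqref{diff} and \eqref{cheb} give $|\frac d{dt}\hat w|\le C|\hat w|$, so $\hat w$ never vanishes. Assume that both solutions approach $\CC_k$ with $k\ne1$, and let $t_n\to\infty$. Along a subsequence, $u^1(t_n+\cdot)$ and $u^2(t_n+\cdot)$ converge to steady velocities. These coincide, because otherwise their difference would have at least four sign changes. Call the common limit $u_k$, and let $\rho_k$ be its density.

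By \eqref{cheb} and parabolic smoothing, a subsequence of $w(t_n+\cdot)/|\hat w(t_n)|$ converges locally uniformly to a solution $W$, on $\T\times\R$, of
$$\p_tW=AW:=a\big(\rho_k(W/\rho_k)'\big)'+\chi W .$$
It has at most two sign changes, and $|\hat W(0)|=1$, $\|W(t)\|\le Ce^{C|t|}$. The last bound makes $W$ a finite sum of eigenmodes of $A$. As $t\to-\infty$ the lowest eigenvalue present dominates, so only the three largest eigenvalues $\lambda_0>\lambda_1\ge\lambda_2$ occur. Now $\lambda_2>0$. Indeed $\lambda_2=\chi-4\pi^2a$ if $k=0$, while for $k\ge2$ the function $u_k'$ has $2k$ zeros and $Au_k'=0$.

Inequality \eqref{cheb} holds for $W$, and all norms are equivalent in dimension three. Hence $|\hat W(T)|\ge C^{-1}e^{\lambda_2T}\ge2$ for some $T$ independent of the sequence. So $\liminf_{t\to\infty}|\hat w(t+T)|/|\hat w(t)|\ge2$. This contradicts the boundedness of $w$ and proves the claim.

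The claim applies to any two points of a line $\rho^0+s\sin2\pi z$. Each of the finitely many $\CC_k$ with $k\ne1$ thus attracts at most one of them. Finally, if $\rho^0-1$ changes sign exactly twice, so does $u(\cdot,0)$. The Sturm property excludes the limits $\CC_k$ with $k\ge2$, and the claim with $u^2=0$ excludes $\CC_0$.

\medskip\noindent{\bf Proof of iv).}
If $a>\ao$, then $\frac12\frac d{dt}\int u^2=-a\int(\p_zu)^2+\chi\int u^2\le0$. We conclude by interpolation for $t\ge1$, and by continuous dependence for $t\le1$.

If $a<\ao$, let $u_*$ be the velocity of $\rho_*\in\CC_1$. When $\|\rho^0-1\|$ is small, $u(\cdot,0)$ is small in $C^1$. So for every $\alpha$, the function $u-u_*(\cdot+\alpha)$ starts with exactly two zeros, both simple. Having zero mean, it keeps at least two zeros, and therefore never has a multiple one. This means that the curve $z\mapsto(u,\rho)(z,t)$ never meets the closed curve $(u_*,\rho_*)(\T)$. It starts inside that curve, so $\rho<M_*$.\qed

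\begin{remark}\label{rk:generic}\rm
Fix a smooth $\zeta\ge0$, with compact support in $(-\infty,1)$, such that $\sum_k\zeta(\cdot+k)=1$. Every $C^1$ density $\rho^0$ on $\T$ is the periodization of the admissible datum $\zeta\rho^0$. Moreover, apply iii) to the perturbations $(1-s)p^0+\zeta(v)(s+s'\sin2\pi v)$ with $|s'|<s<1$. It shows that the admissible data with $\rho^0\in\BB$ form an open dense set for the norm $\sup e^{-v}(|p^0|+|\p_vp^0|)$.
\end{remark}

\section{Relaxation, oscillation and blow-up}\label{sec:phase}

We first note that \eqref{nnlif} has exactly one steady state when $I\ge\frac12$. Indeed, the condition found in \cite[Section 3.1]{CCP} for a stationary firing rate can be written
$$1=\int_0^\infty g(s/N)\,e^{-bs}\,ds,\qquad g(s)=e^{-as^2/2}\int_{-I-1/2}^{-I+1/2}e^{sv}\,dv .$$
Since $g$ decreases from $1$ to $0$, the right side increases with $N$ from $0$ to $1/b>1$.

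\begin{theorem}[Phase diagram]\label{th:phase}
Let $0<b<1$ and $a\ne\ao$. Let $p^0$ be admissible with $\rho^0\in\BB$, and let $R=\sup_{z,t}\rho$, where $\rho$ solves \eqref{ks}. The following holds for all $I\ge I_0(a,b,p^0)$.
\begin{itemize}
\item[i)] If $a>\ao$ and $bR<1$, the solution of \eqref{nnlif} is global, and $(p,N)$ converges to the steady state in $(L^1\cap L^\infty)\times\R$.
\item[ii)] If $\ab<a<\ao$ and $bR<1$, the solution is global and
$$\inf_{s}\Big(\|p(t)-p_I^{\rm per}(s)\|_{L^1\cap L^\infty}+|N(t)-N_I^{\rm per}(s)|\Big)\to0\qquad\text{as }t\to\infty .$$
Here $(p_I^{\rm per},N_I^{\rm per})$ is a nonstationary periodic classical solution, which does not depend on $p^0$. As $I\to\infty$, its minimal period is $(1-b+o(1))/I$, and $\max N_I^{\rm per}/I\to M_*/(1-bM_*)$.
\item[iii)] If $bR>1$, the solution blows up, at a time bounded independently of $I$. When $a<\ab$, this is the case for every $\rho^0\in\BB$.
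\end{itemize}
\end{theorem}

Combining this with parts iii) and iv) of Theorem \ref{th:steady} gives a statement in which \eqref{ks} no longer appears.

\begin{corollary}\label{cor}
Let $0<b<1$ and $a\notin\{\ab,\ao\}$. Let $p^0$ be admissible, and assume that $\rho^0-1$ changes sign exactly twice and that $\|\rho^0-1\|$ is small enough, depending on $a$ and $b$. For all large $I$, the solution converges to the steady state if $a>\ao$, converges to the periodic orbit if $\ab<a<\ao$, and blows up if $a<\ab$.
\end{corollary}

\begin{remark}\rm
The blow-up criterion of \cite{CCP} asks that $\int e^{\mu v}p^0\ge(e^\mu-1)/(b\mu)$ for a suitable $\mu>0$. It never holds when $b\rho^0<1$, as in Corollary \ref{cor}. Such data also satisfy $b\int_v^1p^0\le1-v$, so the restriction on the input in the global existence theorem of \cite{RFI} cannot be removed. Their blow-up is delayed: by \eqref{clock} and \eqref{butime}, the mean number of spikes per neuron before it is of order $I$.
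\end{remark}

Part iii) follows at once from \eqref{butime}, since $R\ge M_*$ when $a<\ao$ and $\rho^0\in\BB$. Parts i) and ii) concern infinite times at fixed $I$, and require a finer comparison. In the rest of this section, $a>\ab$ and $a\ne\ao$.

\subsection{Solutions defined for all times}

Fix $\kappa>0$ such that $\mathcal O=\{\rho:\ {\rm dist}(\rho,\CC)\le\kappa\}$, for the uniform norm, contains no steady state outside $\CC$, and such that $b\rho\le1-\kappa$ on $\mathcal O$. If $a<\ao$, we also require $|\hat\rho|\ge\kappa$ on $\mathcal O$. This is possible because $\rho_*$, being symmetric and decreasing, has a nonzero first Fourier coefficient.

A solution of \eqref{ks} which stays in $\mathcal O$ for all $t\le0$ is a steady state in $\CC$. Indeed its limit points as $t\to-\infty$ lie in $\CC$, so $\FF$ is minimal at all times. For such a solution, $\p_tF=-a\rho'+\rho u=0$ in Lemma \ref{lm:average}.

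Given $B$, let $\EE_I$ be the set of classical solutions of \eqref{nnlif} defined for all $t\in\R$, controlled with constant $B$, such that $N\le BI$ and $\rho(t)\in\mathcal O$ for all $t$. This set is invariant under time translations. By Lemma \ref{lm:average} and the previous paragraph, for every $T$,
\begin{equation}\label{frozen}
{\rm dist}(\rho(s),\CC)\to0,\qquad\sup_{|t-s|\le T}\|F(t)-F(s)\|\to0\qquad\text{as }I\to\infty,
\end{equation}
uniformly in $s\in\R$ and on $\EE_I$.

\begin{proposition}\label{pr:unique}
For every $B$, the following holds for $I$ large. If $a>\ao$, any two elements of $\EE_I$ coincide. If $a<\ao$, two elements coincide as soon as the numbers $\int e^{2\pi iv}p(v,0)\,dv$ have the same argument.
\end{proposition}

For $p^1,p^2\in\EE_I$, with primitives $\Lambda^1,\Lambda^2$, we set
$$\gamma=c^1-c^2=b(\Lambda^1-\Lambda^2),\qquad D(t)=|\gamma(t)|+\sup_{v\le1}e^{-v}|H^1-H^2|(v,t).$$
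We have
\begin{equation}\label{equiv}
\|F^1-F^2\|\le CD,\qquad D\le C\big(\|F^1-F^2\|+1/I\big).
\end{equation}
The first inequality comes from $\rho^2\le B$ and the identity
$$F^1(z)-F^2(z+\gamma)=\gamma/b-\sum_k(H^1-H^2)(z+c^1+k).$$
For the second, \eqref{clock} and $b\rho^2\le1-\kappa$ give $\kappa|\gamma|/b\le\|F^1-F^2\|+C/I$. Then $H^i\le Ce^v/I$ controls $v\le0$, and the same identity controls $0<v\le1$.

The error $1/I$ in \eqref{equiv} is too large to compare solutions which are very close. The main step is to show that averaging commutes with linearization, however small the difference is.

\begin{lemma}\label{lm:linear}
Let $I_n\to\infty$ and $p_n^1,p_n^2\in\EE_{I_n}$, with $\Lambda^1_n(0)=0$. Assume that $D_n/\eps_n$ is bounded on compact time intervals, for some positive $\eps_n\to0$. Along a subsequence, the following holds locally uniformly in time.
\begin{itemize}
\item[(i)] $\rho_n^1$ and $\rho^2_n$ converge to some $\rho\in\CC$, and $f_n=(F_n^1-F_n^2)/\eps_n$ converges to a solution of
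\begin{equation}\label{lin}
\p_tf=\rho\,\big[a\,\p_z(\p_zf/\rho)+\chi(f-\bar f)\big].
\end{equation}
\item[(ii)] The function $g_n=\gamma_n/(b\eps_n)$ satisfies $g_n(t)-\dfrac{f}{1-b\rho}(-c_n^1(t),t)\to0$.
\item[(iii)] If $f\equiv0$, then $D_n/\eps_n\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We mostly omit the index $n$, and all estimates are uniform on compact time intervals. The convergence of $\rho^1$ and $\rho^2$ follows from \eqref{frozen}, \eqref{equiv} and \eqref{holder}. Put
$$w(v,t)=H^1(v,t)-H^2(v-\gamma(t),t).$$
Since $p^i\le Ce^v$, we have $|w|\le C\eps e^v$. Moreover $w=0$ for $v\ge1+|\gamma|$, and
\begin{equation}\label{sum}
\sum_kw(v+k,t)=\eps\,\big[g_n(t)-f_n(v-c^1,t)\big].
\end{equation}

\emph{Step 1: below the reset.} Let $|\gamma|\le d\le\frac12$ on $[t-1,t]$. On $v<-d$, equation \eqref{eqH} gives
$$\p_tw+(h^1+\gamma)\p_vw-a\p_v^2w=\gamma p^1,\qquad h^1+\gamma\ge I .$$
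We compare $\pm w$ with a combination of $e^{v-It/2}$, $e^v$ and $e^{Iv/2a}$, and find
\begin{equation}\label{wtail}
|w(v,t)|\le C\eps\,e^v\big(e^{-I/2}+I^{-1}\big)+e^{I(v+d)/2a}\sup_{[t-1,t]}|w(-d,\cdot)|,\qquad v\le-d .
\end{equation}
Fix $\ell\in(0,\frac12)$ and take $d=\ell/2$. With \eqref{sum}, we obtain
\begin{equation}\label{outer}
w=o(\eps)\,e^v\quad\text{for }v\le-\ell,\qquad w=\eps\big[g_n-f_n(v-c^1,t)+o(1)\big]\quad\text{for }\ell\le v\le1-\ell .
\end{equation}

\emph{Step 2: compactness.} For a smooth $\varphi$ on $\T$ we have $\int_\T j^i\varphi=\int_\R(v-\frac12)p^i(v)\varphi(v-c^i)\,dv$. Shifting $v$ by $\gamma$ when $i=2$ and integrating by parts, we get
\begin{equation}\label{dj}
\int_\T(j^1-j^2)\varphi=\gamma\int_\T\rho^2\varphi-\int_\R w\,\p_v\big[(v-\tfrac12)\varphi(v-c^1)\big]\,dv .
\end{equation}
So $(j^1-j^2)/\eps$ is the sum of a bounded function and of the derivative of a bounded function. By \eqref{eqF} and Duhamel's formula, the bounded sequence $f_n$ is uniformly H\"older continuous. We extract a limit $f$.

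\emph{Step 3: at the threshold.} We now prove (ii) by a local comparison. The fact that $b\sup p<1$ gives a contraction is used, for a problem without reset, in \cite{LS}. Fix $t$ and set
$$\tau=8\ell/I,\qquad J=[t-\tau,t],\qquad\gamma_-=\min_J\gamma,\qquad\theta=\gamma-\gamma_-\ge0 .$$
On $[1-\ell,1]\times J$, consider
$$Y(v,s)=\gamma(s)/b-H^1(v,s)+H^2(v-\theta(s),s).$$
It is of size $O(\eps)$. As $\Lambda^i-H^i$ solves \eqref{eqH} without right side on $(0,1)$, we have
$$\p_sY+h^1\p_vY-a\p_v^2Y=-\theta\,p^2(v-\theta,s)=O(\eps),\qquad\p_vY(1,s)=p^2(1-\theta,s)\ge0 .$$
The function $\Xi=\exp\big[\frac I{2a}(v-1+\ell)-\frac{I^2}{8a}(s-t+\tau)\big]$ is a supersolution. It increases with $v$, is at least $1$ at $s=t-\tau$, and equals $e^{-I\ell/2a}$ at $(1,t)$. We apply the minimum principle to $Y+C\eps(\Xi+s-t+\tau)$, whose minimum cannot be at $v=1$. Since $H^2\le1=H^1(1,\cdot)$, this gives
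$$\gamma(t)/b\ge Y(1,t)\ge\min_{s\in J}Y(1-\ell,s)-o(\eps).$$

At $v=1-\ell$, we write $Y=\gamma/b-w+\int_{v-\gamma}^{v-\gamma+\gamma_-}p^2$. Near this point $p^2=\rho^2(\cdot-c^2)+o(1)$, by \eqref{tail}. Also, $c^1$ varies by $O(\ell)$ on $J$, because $N^1\le BI$. Let $f_t$ and $\rho_t$ denote the values of $f(\cdot,t)$ and $\rho$ at $-c^1(t)$. Using \eqref{outer}, we reach
$$g_n(t)\ge f_t+b\rho_t\min_Jg_n-\nu(\ell)-o(1).$$
Here $\nu(\ell)$ comes from the moduli of continuity of $f$ and $\rho$, and tends to $0$ with $\ell$. Exchanging the two solutions gives the reverse inequality, with $\max_Jg_n$ and the opposite errors. After enlarging $\nu$, the quantity $e_n(t)=|g_n(t)-f_t/(1-b\rho_t)|$ therefore satisfies
$$e_n(t)\le(1-\kappa)\max_{[t-\tau,t]}e_n+\nu(\ell)+o(1).$$
We iterate this $k$ times, recalling that $\tau\to0$, and get $e_n\le C(1-\kappa)^k+\nu(\ell)/\kappa+o(1)$. Since $k$ and $\ell$ are arbitrary, (ii) follows.

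\emph{Step 4: the limit equation.} Insert \eqref{outer} in \eqref{dj}. The remaining values of $v$ contribute $O(\ell\eps)$, and $\ell$ is arbitrary. With $y=-c^1(t)$, we obtain
$$\frac1\eps\int_\T(j^1-j^2)\varphi=\frac{f(y,t)}{1-b\rho(y)}\Big[b\int_\T\rho\varphi-\varphi(y)\Big]+\int_\T f\,\big[\varphi+\sigma(z-y)\varphi'\big]\,dz+o(1).$$
The right side is a continuous function of $(y,t)$, up to $o(1)$. We average it by \eqref{equi}, using $\sigma*\omega=-u$, and find the limit
$$\chi\bar f\int_\T\rho\varphi-\chi\int_\T f\varphi-\int_\T uf\varphi' .$$
As $u'=\chi(1-\rho)$, this says that $(j^1-j^2)/\eps\to u\p_zf-\chi\rho(f-\bar f)$ in distributions. Together with \eqref{eqF} and $u=a\rho'/\rho$, it gives \eqref{lin}.

\emph{Step 5: the case $f\equiv0$.} By (ii), the supremum $d$ of $|\gamma|$ on any compact interval is $o(\eps)$. Hence the sum in \eqref{sum} is $o(\eps)$ for all $v$. On $v\ge1-d$ we have $|w|\le Cd$. Taking $v=-d$ in \eqref{sum} and using \eqref{outer}, we get $w(-d,\cdot)=o(\eps)$. Then \eqref{wtail} gives $w=o(\eps)e^v$ on all of $v\le-d$, and \eqref{sum} extends this to $-d\le v\le1-d$. Thus $D=o(\eps)$.
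\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:unique}]
The operator in \eqref{lin} is self-adjoint in $L^2(dz/\rho)$, with compact resolvent and quadratic form $-Q_\rho$. By Theorem \ref{th:steady} ii), its kernel is spanned by $1$ and $\rho$, and its other eigenvalues are at most $-2\beta$, for some $\beta>0$ independent of $\rho\in\CC$.

Suppose that the statement fails along $I_n\to\infty$, and normalize $\Lambda_n^1(0)=\Lambda_n^2(0)=0$. Each $D_n$ grows at most linearly and is not identically zero. Choose $t_n$ at which $e^{-\beta|t|}D_n(t)$ is at least half of its supremum, and put $\eps_n=D_n(t_n)>0$. Then
\begin{equation}\label{weight}
D_n(t)\le2\eps_n\,e^{\beta(|t|-|t_n|)}\qquad\text{for all }t .
\end{equation}
By \eqref{frozen} and \eqref{equiv}, for each $T$ we also have
\begin{equation}\label{slow}
D_n(t)\le C_0D_n(s)+o(1)\qquad\text{for }|t-s|\le T,
\end{equation}
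with $C_0$ independent of $T$. After extraction there are two cases.

Assume first that $t_n\to\pm\infty$. Taking $t=t_n$ and $s=t_n\mp T$ in \eqref{slow} gives $\eps_n\le2C_0e^{-\beta T}\eps_n+o(1)$, so $\eps_n\to0$. We translate time by $t_n$, subtract $\Lambda^1_n(t_n)$ from both primitives, and apply Lemma \ref{lm:linear}. By \eqref{weight}, the limit satisfies $\|f(t)\|\le Ce^{\pm\beta t}$ on all of $\R$. Since $\pm\beta$ is not an eigenvalue, every spectral component of $f$ vanishes.

Assume now that $t_n$ is bounded. The densities $\rho_n^1(0)$ and $\rho_n^2(0)$ approach $\CC$, and when $a<\ao$ their first Fourier coefficients have the same argument. So their difference tends to zero. As $F_n^i(0,0)=-m_n^i(0)\to0$, \eqref{equiv} gives $D_n(0)\to0$, and \eqref{slow} gives $\eps_n\to0$. Lemma \ref{lm:linear} provides a limit with $\|f(t)\|\le Ce^{\beta|t|}$. Hence $f=\alpha_0+\alpha_1\rho$, where we may take $\alpha_1=0$ if $a>\ao$. If $a<\ao$, then at $t=0$
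$$0=\eps_n^{-1}\,{\rm Im}\big[(\hat\rho_n^1-\hat\rho_n^2)\overline{\hat\rho_n^2}\big]={\rm Im}\big[2\pi i\,\hat f_n\,\overline{\hat\rho_n^2}\big]\to2\pi\alpha_1|\hat\rho|^2,$$
so $\alpha_1=0$ again. Finally, $\gamma_n(0)=0$ and Lemma \ref{lm:linear}(ii) give $\alpha_0=0$.

In both cases $f\equiv0$. Lemma \ref{lm:linear}(iii) then contradicts $D_n(t_n)=\eps_n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:phase}, i) and ii)}

\emph{Global existence.} Choose $T_1$ such that ${\rm dist}(\rho(t),\CC)\le\kappa/2$ for $t\ge T_1$. As $bR<1$, Theorem \ref{th:limit} gives $T_I^*\to\infty$ and $\rho_I\to\rho$ locally uniformly in time. Suppose that, along a sequence, $\rho_I$ reaches the boundary of $\mathcal O$ at a first time $t_I\in(T_1,T_I^*)$. Then $t_I\to\infty$. Lemma \ref{lm:average}, applied to the translates by $t_I$, produces a solution of \eqref{ks} which lies in $\mathcal O$ for $t\le0$ and is at distance $\kappa$ from $\CC$ at $t=0$. We have seen that this is impossible.

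Hence, for $I$ large, $\rho_I(t)\in\mathcal O$ on $[T_1,T_I^*)$, and $b\rho_I$ stays below a constant less than $1$ on $[0,T_I^*)$. By Lemmas \ref{lm:apriori} and \ref{lm:rate}(i), the solution is global and controlled, with $N_I\le BI$, for a constant $B$ independent of $I$.

\emph{Limit points.} Fix such an $I$. The $W^{2,1}_r$ estimates for \eqref{eqH}, and for \eqref{nnlif} near $v=1$, show that $p_I$ and $N_I$ are H\"older continuous, locally in $v$ and uniformly for $t\ge1$. With \eqref{tail}, every sequence $t_k\to\infty$ has a subsequence along which $(p_I,N_I)(t_k+\cdot)$ converges in $(L^1\cap L^\infty)\times\R$, locally uniformly in time. The limit is classical by Schauder estimates, and it belongs to $\EE_I$. It remains to describe $\EE_I$.

If $a>\ao$, Proposition \ref{pr:unique} shows that $\EE_I$ has a single element. It equals its own translates, so it is the steady state. This proves i).

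If $a<\ao$, for an element of $\EE_I$ let $\vartheta$ be a continuous determination of
$$\frac1{2\pi}\arg\int e^{2\pi iv}p(v,t)\,dv=c(t)+\frac1{2\pi}\arg\hat\rho(t).$$
By \eqref{eqF} and $|\hat\rho|\ge\kappa$, we have $\vartheta'=c'+O(1)\ge I-C>0$. So $\vartheta$ takes every value, and by Proposition \ref{pr:unique} all elements of $\EE_I$ are translates of one another. The same proposition shows that the time $P$ defined by $\vartheta(P)=\vartheta(0)+1$ is a period, and it is clearly the minimal one.

We have $P=O(1/I)$ and $c(P)=1+O(1/I)$. Hence \eqref{clock} and \eqref{holder} give $IP=1-b+o(1)$. The limit of $\max N/I$ follows from \eqref{frozen} and Lemma \ref{lm:rate}(ii). Finally, define $p_I^{\rm per}$ from one reference datum, say $\zeta\rho_*$. For any other datum, we use the larger of the two constants $B$, and find the same orbit for $I$ large.\qed

\section{Conclusion}

For $0<b<1$ and a strong input, the resemblance between the NNLIF and Keller--Segel equations becomes a limit theorem, and the network inherits a free energy. The leak acts as a chemotactic attraction between the phases of the neurons. Aggregation corresponds to a collective rhythm. The Keller--Segel density never blows up on the circle, but the network does once this density exceeds $1/b$.

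For every such $b$, decreasing the noise leads from relaxation to oscillation, and then to generic blow-up, at the levels \eqref{levels}. The alternative between convergence to the steady state and blow-up thus fails in the intermediate range. The simulations of \cite{CCP} use $a=1$ and $I=-\frac32$, far from this regime.

Several points are left open. Our compactness arguments give no value for $I_0$. We have not treated the borderline cases $a=\ao$, $a=\ab$ and $bR=1$, nor the long time behaviour of the exceptional data outside $\BB$. It is also natural to ask which equation replaces \eqref{ks} after blow-up, when the threshold jumps over the most crowded phases, and how the picture changes with the activity-dependent noise $a_0+a_1N$ of \cite{CCP}.

\end{document}
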